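# On the optimal measurement of the conversion gain distribution from four frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A photon transfer map of conversion gain at 1% uncertainty costs tens of thousands of frames. We ask what a fixed number of frames can reveal about the *distribution* of gain over $M$ pixels, each with its own unknown gain, offset, responsivity and dark noise. We use the unquantized Poisson–Gaussian model with independent pixels and frames. Responsivities are bounded above and below, gains span less than a factor of two, and $\sigma$ denotes a known bound on the dark noise in output units multiplied by the largest gain. For fixed $\sigma$, two dark frames and two frames at exposure $M^{2/3}$ determine the distribution with Wasserstein error $O(M^{-1/3})$. Now let $\sigma$ stay away from zero, with $4\pi^2\sigma^2/\log M\to\kappa$. For any fixed numbers of dark and equally illuminated frames, at least two of each, the minimax error at the best exposure is $M^{-\rho(\kappa)+o(1)}$. We give $\rho$ explicitly and attain it with four frames. The exponent is positive exactly when $\kappa<3/8$. From this threshold on, no fixed number of frames gives a power law, whatever exposures are chosen in advance.

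## 1. Introduction

The conversion gain $g$ (e-/DN) turns the output of a pixel into a number of electrons, and the Photon Transfer (PT) method measures it by comparing means with variances [1,2]. Hendrickson, Haefner and Preece [3] studied how many frames PT needs when every pixel is measured separately. For relative uncertainty $\mathsf{acv}_0$, their approximately optimal sample sizes add up to

$$\frac{2(1+\zeta)^2}{\mathsf{acv}_0^2(1-\zeta)^2}+2,$$

where $\zeta$ is the ratio of the dark variance to the illuminated variance. At 1% uncertainty this exceeds 20 000 frames. They close by proposing that sensors be graded by the uniformity of such per-pixel maps.

To grade a sensor in this way, one needs to know how many pixels have each gain, but not which pixels they are. The histogram of a noisy map does not supply this, since it is broadened by sampling error. In the experiment of [3], sampling error accounts for essentially its whole width. On the other hand, an array has millions of pixels. Can the number of pixels take the place of the number of frames?

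We answer this question for a fixed number of frames, in the model of Section 2. Under the Gaussian approximation used in [3], the error cannot decay like any power of the pixel count $M$. Under the exact Poisson–Gaussian model it can, and four frames suffice, provided the dark noise bound stays a fixed factor below

$$\sigma_c(M)=\frac1\pi\sqrt{\frac{3\log M}{32}}\quad\text{electrons}.\tag{1}$$

This threshold is sharp for exposures chosen in advance. Below it, for the two-sample design of [3] and noise bounded away from zero, we determine the best possible exponent. Any fixed number of additional frames leaves that exponent unchanged.

Section 2 states the model. Section 3 derives the estimator and reviews earlier work. Section 4 gives the optimal exponent, the threshold, and the two lemmas on which they rest. Section 5 discusses the design of an experiment, and Section 6 concludes. All proofs are collected in Section 7.

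## 2. Sensor noise model

Frame $j$ is taken at an exposure $\lambda_j\ge0$, which the experimenter fixes in advance and which may depend on $M$. Pixel $i$ outputs

$$X_{ij}=b_i+K_{ij}/g_i+\sigma\sqrt{v_i}\,Z_{ij},\qquad K_{ij}\sim\mathcal P(\lambda_jr_i),\quad Z_{ij}\sim\mathcal N(0,1),\tag{2}$$

with all $K_{ij}$ and $Z_{ij}$ independent. This is the model of [3] before its normal approximation and before quantization.

We scale the output so that the largest admissible gain is $1$, and we fix $g_{\min}\in(1/2,1)$. The constant $\sigma>0$ is known. In the original units it is the upper bound on the dark noise (DN) multiplied by the upper bound on the gain (e-/DN). The parameters of different pixels are unrelated and range over the sets in Table 1.

**Table 1. Symbols.**

| symbol | meaning | range or formula |
|---|---|---|
| $g_i$ | conversion gain | $[g_{\min},1]$ |
| $b_i$ | offset | $\mathbb R$ |
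| $r_i$ | responsivity | $[1/2,2]$ |
| $v_i$ | relative dark variance | $[0,1]$ |
| $\Lambda$ | largest damping exponent | $4\pi^2\sigma^2$ |
| $L$ | logarithmic array size | $\log M$ |

Since $r_i$ is unknown, the mean signal alone does not determine $g_i$. Our target and our measure of error are

$$F(t)=\frac1M\#\{i:g_i\le t\},\qquad \|\hat F-F\|=\int_{g_{\min}}^1|\hat F(t)-F(t)|\,dt .$$

For distribution functions this is the Wasserstein-1 distance. It bounds the error in the array average of every 1-Lipschitz function of the gain. We allow any integrable $\hat F$, because passing to a nearest distribution function at most doubles the error.

**Definition 1 (Optimal error).** Let $\mathcal R(\lambda_1,\dots,\lambda_n)=\inf_{\hat F}\sup\mathsf E\|\hat F-F\|$, where the supremum is over all pixel parameters in Table 1. Let $\mathcal R^{\rm opt}(n_1,n_2)$ be the infimum of $\mathcal R$ over designs with $n_1$ frames at a common exposure $\lambda$ and $n_2$ dark frames.

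## 3. Gain estimation theory: from one pixel to the array

### 3.1 Estimator derivation

Suppose a pixel gives illuminated outputs $X_1,X_2$ at exposure $\lambda$ and dark outputs $Y_1,Y_2$. Put

$$\Delta X=X_1-X_2,\qquad \Delta Y=Y_1-Y_2,\qquad S=\tfrac12(X_1+X_2-Y_1-Y_2).$$

For a trial gain $\xi$,

$$\mathsf E\cos(2\pi\xi\Delta X)=e^{-\Lambda\xi^2v}\exp\!\big(-4\lambda r\sin^2(\pi\xi/g)\big).$$

The second factor has a peak of width about $\lambda^{-1/2}$ at $\xi=g$. The first factor damps this peak by an amount that differs from pixel to pixel. The pixel's own dark frames can undo the damping on average, since

$$\mathsf E\cosh(2\pi\xi\Delta Y)=e^{\Lambda\xi^2v}.$$

Finally, a multiple of $\sqrt{S/\xi}$ normalizes the area of the peak. Adding the peaks of all pixels should therefore draw the gain histogram. With a general dark weight $W$ in place of the hyperbolic cosine, and $S^+=\max(S,0)$, we define

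$$\hat F(t)=\frac1M\sum_{i=1}^M2\sqrt{\pi S_i^+}\int_{1/2}^t W(\xi,\Delta Y_i)\cos(2\pi\xi\Delta X_i)\,\frac{d\xi}{\sqrt\xi}.\tag{3}$$

### 3.2 Historical developments

It is well established that electron peaks reveal the gain of a low-noise pixel. Starkey and Fossum [4] read it from the photon counting histogram. Likelihood, Fourier and phase methods followed [5–8]. These methods use many observations that share one gain. So do spatial methods, which treat the gain as constant over a block of pixels [9]. In our problem no two pixels need share any parameter.

In statistics, recovering a distribution of parameters from a few observations per unit is usually slow. With $t$ tosses of each of many coins, the minimax Wasserstein error exceeds $1/(4t)$ however many coins there are [10]; see [11,12] for growing $t$. Deconvolution of Gaussian noise has logarithmic Wasserstein rates [13]. We know of no earlier power law or noise threshold for the gain distribution at a fixed number of frames.

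Several of our tools are borrowed. The hyperbolic cosine is an instance of the unbiased corrections for normal noise of unknown variance in [14], which were applied to heteroscedastic deconvolution in [15]. Pairing Hermite polynomial estimators with dual priors follows Cai and Low [16]. Bounded analytic functions are used for such dual problems by Polyanskiy and Wu [17]. Placing interpolation nodes according to an equilibrium measure is classical [18].

### 3.3 Further developments

The error of (3) is controlled by two properties of the weight.

**Lemma 1.** *Let $W(\xi,y)$ be continuously differentiable in $\xi\in[1/2,1]$, and put $W^*=\sup_\xi|W|+\int_{1/2}^1|\partial_\xi W|\,d\xi$. Suppose that for every $v\in[0,1]$ and $\Delta Y\sim\mathcal N(0,2\sigma^2v)$,*

$$\mathsf EW(\xi,\Delta Y)=h(v)e^{\Lambda\xi^2v},\qquad |h(v)-1|\le\beta\le1,\qquad \mathsf EW^*(\Delta Y)^2\le\mathcal V^2 .$$

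*If $\lambda\ge1+\sigma^2$, then for all pixel parameters in Table 1,*

$$\mathsf E\|\hat F-F\|\le C\big(\beta+\lambda^{-1/2}+\mathcal V\lambda^{1/4}M^{-1/2}\big),$$

*where $C$ depends only on $g_{\min}$.*

**Theorem 1.** *With $W=\cosh(2\pi\xi y)$ and $\lambda\ge1+\sigma^2$, the estimator (3) satisfies*

$$\mathsf E\|\hat F-F\|\le C\big(\lambda^{-1/2}+e^{8\pi^2\sigma^2}\lambda^{1/4}M^{-1/2}\big).$$

*In particular, for fixed $\sigma$ and $\lambda=M^{2/3}$ its error is $O(M^{-1/3})$.*

This bound gives a power law as long as $\Lambda/\log M$ stays below $1/4$. A weight with a slight bias can go further, and the next section finds exactly how far.

## 4. Optimal error for the gain distribution

Define

$$\Psi(w)=(w+w^{-1})^2\arctan w+w-w^{-1},\qquad\Psi(0)=0,$$

$$\rho(\kappa)=\max_{0\le w\le1}\frac{\arctan w-\kappa\Psi(w)}{\pi/2+\arctan w}.\tag{4}$$

**Theorem 2.** *Fix $n_1,n_2\ge2$ and $\sigma_0>0$. Let $M\to\infty$ with $\sigma\ge\sigma_0$ and $4\pi^2\sigma^2/\log M\to\kappa\in[0,\infty)$. Then*

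$$\mathcal R^{\rm opt}(n_1,n_2)=M^{-\rho(\kappa)+o(1)}.$$

*The exponent equals $(1-4\kappa)/3$ for $\kappa\le1/10$, is positive for $\kappa<3/8$, and vanishes for $\kappa\ge3/8$. For $\kappa<3/8$ it is attained by the four-frame estimator (3), with $\lambda=M^{2\rho(\kappa)}$ and a suitable weight.*

The condition $\kappa=3/8$ corresponds to (1). At and beyond this point, using several illumination levels does not help either.

**Theorem 3.** *Fix $n$. If $\sigma\ge(1-o(1))\sigma_c(M)$, then*

$$\inf_{\lambda_1,\dots,\lambda_n\ge0}\mathcal R(\lambda_1,\dots,\lambda_n)=M^{-o(1)}.$$

Both lower bounds are proved with all offsets equal to zero, so they hold when the offsets are known. They also hold after quantization, which can only discard information. The next proposition separates the roles of the dark noise, the second illuminated frame and the discreteness of charge.

**Proposition 1.** *Let $\sigma$ and $\kappa$ be as in Theorem 2, and let the number of frames be fixed.*

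1. *If every $v_i$ is known, the exponent in Theorem 2 becomes $\max\{0,(1-2\kappa)/3\}$.*
2. *With a single illuminated frame, $\mathcal R^{\rm opt}(1,n_2)=M^{-o(1)}$.*
3. *If each $K_{ij}$ is replaced by a normal variable with the same mean and variance, then $\inf\mathcal R(\lambda_1,\dots,\lambda_n)=M^{-o(1)}$.*

Thus not knowing the dark noise of each pixel moves the threshold from $\kappa=1/2$ to $\kappa=3/8$.

### 4.1 Analysis of the dark weight

Consider a weight whose second moment is finite at $v=1$. Its expectation extends analytically in $v$ to the disc $|v-1|<1$. We must therefore approximate $e^{\Lambda v}$ in relative error on $[0,1]$ by a function that is as small as possible on that disc. The answer involves

$$\gamma(\alpha)=\frac2\pi\max_{0\le w\le1}\big(2\alpha\arctan w-\Psi(w)\big),\qquad c(\alpha)=\alpha-\gamma(\alpha).\tag{5}$$

**Lemma 2.** *The function $\gamma$ is continuous and nondecreasing. It equals $0$ for $\alpha\le4/3$ and $\alpha-2$ for $\alpha\ge4$. For $4/3<\alpha<4$ it is positive, and the maximum in (5) is attained at neither endpoint. For $\kappa>0$, the number $\alpha_\kappa=(1-\rho(\kappa))/(2\kappa)$ satisfies*

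$$\kappa\gamma(\alpha_\kappa)=\rho(\kappa),\qquad 2\kappa c(\alpha_\kappa)+3\rho(\kappa)=1.\tag{6}$$

*Moreover, $\alpha_\kappa\le4/3$ exactly when $\kappa\ge3/8$, and $\alpha_\kappa\ge4$ exactly when $\kappa\le1/10$.*

Write $\mathbb D=\{z:|z-1|\le1\}$, and let $\|\nu\|$ denote the total variation of a signed measure.

**Lemma 3.** *Fix $\alpha\in(4/3,4)$ and $\delta,\eta\in(0,1)$. The following hold for all large $\Lambda$.*

1. *There is a real rational function $A$ without poles in $\mathbb D$ such that*
$$\max_{\mathbb D}|A|\le e^{(c(\alpha)+\delta)\Lambda},\qquad \max_{\eta\le u\le1}|A(u)e^{-\Lambda u}-1|\le e^{-(\gamma(\alpha)-\delta)\Lambda}.$$
2. *There is a signed measure $\nu$ on $(0,1]$ with $\|\nu\|\le1$ and $|\int d\nu|\ge e^{-(\gamma(\alpha)+\delta)\Lambda}$, such that every $H$ holomorphic near $\mathbb D$ satisfies*
$$\Big|\int e^{-\Lambda u}H(u)\,d\nu(u)\Big|\le e^{-\alpha\Lambda}\max_{\mathbb D}|H|.$$

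Part 1 supplies the optimal weight, and part 2 supplies the least favorable dark noise levels. As $\alpha\downarrow4/3$, the weight costs about $e^{4\Lambda/3}$. Its square must be smaller than $M$, which is the origin of the constant $3/8$.

### 4.2 Analysis of arbitrary estimators

For the lower bounds we hide a ripple of frequency $T$ in the gain distribution. Call a frame *low* if $\lambda_j\le T^{1/2}$ and *high* if $\lambda_j\ge T$.

**Lemma 4.** *Fix $n$, $\sigma_0>0$, $C_0>0$ and $\eta\in(0,1-g_{\min})$. Suppose that $\sigma_0^2\le\sigma^2\le C_0L$, that $T\ge M^\eta$, and that every frame is low or high. Let $\nu$ be a signed measure on $[\eta,1]$ with $\|\nu\|\le1$ such that*

$$\Big|\int e^{-yv}H(v)\,d\nu(v)\Big|\le\varepsilon\max_{|v-1|\le1-\eta}|H(v)|\tag{7}$$

*for all $y\ge(1-\eta)^2\Lambda$ and all $H$ holomorphic on $\operatorname{Re}v>0$. Let $\Pi$ be any applicable value from this list:*

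- *$\Pi=1$, always;*
- *$\Pi=T^{3/4}\lambda^{-1/2}$, if all high exposures equal $\lambda$;*
- *$\Pi=0$, if at most one frame is high, or if all high exposures equal $\lambda$ and $T\ge M^\eta\lambda^{1/2}$.*

*Suppose $\vartheta\in(0,1]$ satisfies $\vartheta^2\varepsilon^2\Pi\le M^{-1-\eta}$ and $\vartheta|\int d\nu|\ge M^{-1/2+\eta}$. Then for large $M$,*

$$\mathcal R(\lambda_1,\dots,\lambda_n)\ge c_0\,\vartheta\,\Big|\int d\nu\Big|\Big/T .$$

*The constant $c_0>0$ and the required size of $M$ depend only on the fixed constants.*

## 5. Design of experiment

Given bounds on the gain and the dark noise, compute $\kappa=4\pi^2\sigma^2/\log M$. If $\kappa<3/8$, take two dark frames and two frames at an exposure of about $M^{2\rho(\kappa)}$ electrons, and evaluate (3). The hyperbolic cosine attains the optimal exponent for $\kappa\le1/10$. For larger $\kappa$, use the weight (12) below.

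**Table 2. Rounded values of the optimal exponent.**

| $\kappa$ | 0 | 0.10 | 0.15 | 0.20 | 0.25 | 0.30 | 0.35 | $\ge0.375$ |
|---|---|---|---|---|---|---|---|---|
| $\rho(\kappa)$ | 0.333 | 0.200 | 0.141 | 0.094 | 0.056 | 0.026 | 0.005 | 0 |

Formula (1) gives $0.34$ e- for a $512\times512$ array and $0.39$ e- for $10^7$ pixels. This places the positive result among deep sub-electron read noise sensors, and the multi-electron sensors considered in [3] far on the other side.

These numbers are only indicative, because Theorem 2 leaves a factor $M^{o(1)}$ undetermined. The upper bounds also assume a linear response at the chosen exposure, and they ignore quantization, crosstalk and drift. We have not tested the estimator on a real sensor.

## 6. Conclusions

In the model of Section 2, pixels can take the place of frames when the goal is the distribution of conversion gain. Below the threshold (1), four frames give a power law, and its exponent is optimal among two-sample designs of any fixed size. Above the threshold, no fixed number of frames at predetermined exposures gives one.

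We have not determined the exponent below the threshold for designs with several illumination levels, or the exact slow rate above it. Adaptively chosen exposures and a growing number of frames are also not covered.

## 7. Proofs

Constants $C$ may change from line to line and depend only on quantities declared fixed. We write $\phi_s$ for the centered normal density of variance $s$.

**Proof of Lemma 1.** Fix a pixel and put $\mu=\lambda r$, $m=\mu/g$, $\theta=2\pi\xi/g$ and $\chi(\xi)=\exp(-4\mu\sin^2(\pi\xi/g))$. The sum and difference of two independent, identically distributed normal variables are independent. Hence $\Delta Y$ is independent of $(S,\Delta X)$, and the Gaussian part of $\Delta X$ is independent of $(S,K_1,K_2)$. It follows that

$$\mathsf E\big[\sqrt{S^+}\,W\cos(2\pi\xi\Delta X)\big]=h(v)\,\mathsf E\big[\sqrt{S^+}\cos(\theta(K_1-K_2))\big].\tag{8}$$

For every real $S$,

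$$\Big|\sqrt{S^+}-\sqrt m-\frac{S-m}{2\sqrt m}\Big|\le\frac{(S-m)^2}{m^{3/2}} .$$

The right side has expectation $O(\lambda^{-1/2})$, because $\mathsf ES=m$ and $\mathsf{Var}S=O(\lambda)$. The Poisson generating function gives

$$\mathsf E[(S-m)\cos(\theta(K_1-K_2))]=-2m\sin^2(\pi\xi/g)\chi(\xi)=O(1).$$

So (8) equals $h(v)(\sqrt m\,\chi(\xi)+O(\lambda^{-1/2}))$, uniformly in $\xi$.

Fix $\xi_1\in(1,2g_{\min})$. On $[1/2,\xi_1]$ the ratio $\xi/g$ stays away from every integer except $1$, and $g$ stays away from both endpoints. By Laplace's method, the kernel $k(\xi)=2\sqrt{\pi m/\xi}\,\chi(\xi)$ satisfies on this interval

$$\int k\,d\xi=1+O(\lambda^{-1/2}),\qquad\int|\xi-g|\,k\,d\xi=O(\lambda^{-1/2}).$$

Therefore the expectation of the pixel's summand in (3) is within $C(\beta+\lambda^{-1/2})$ of $\mathbf 1\{g\le t\}$ in $L^1(dt)$.

Integration by parts bounds the summand by $C\sqrt{S^+}\,W^*/(1+|\Delta X|)$. Every value of $K_1-K_2$ has probability at most $C\lambda^{-1/2}$, so $\mathsf E(1+|\Delta X|)^{-2}\le C\lambda^{-1/2}$. Using $S^+\le m+|S-m|$, the second moment of the summand is at most $C\mathcal V^2\lambda^{1/2}$. Independence of the pixels gives $\mathsf{Var}\hat F(t)\le C\mathcal V^2\lambda^{1/2}/M$, and the lemma follows. ∎

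**Proof of Theorem 1.** Here $h=1$ and $W^*\le2\cosh(2\pi\Delta Y)$. Since $\mathsf E\cosh^2(2\pi\Delta Y)\le e^{4\Lambda}$, Lemma 1 applies with $\beta=0$ and $\mathcal V=2e^{2\Lambda}$. ∎

**Proof of Lemma 2.** Comparing power series gives, for $|w|<1$,

$$\Psi(w)=\frac83\arctan w+\int_0^1\frac{w^3(1+\frac23t^2+t^4)}{1+t^2w^2}\,dt.\tag{9}$$

So $\gamma=0$ for $\alpha\le4/3$. Differentiating $\Psi$ and using $\arctan w\ge w/(1+w^2)$ gives, on $(0,1]$,

$$(1+w^2)\Psi'(w)=\frac{2(1+w^2)^2\big(w-(1-w^2)\arctan w\big)}{w^3}\le4(1+w^2)\le8,$$

with equality at $w=1$. For $\alpha\ge4$ the maximum in (5) is therefore at $w=1$. As $\Psi(1)=\pi$, this gives $\gamma=\alpha-2$. For $4/3<\alpha<4$, the function being maximized has positive derivative at $0$ and negative derivative at $1$. Continuity and monotonicity of $\gamma$ are clear from (5).

Definition (4) says that $\max_w[(1-\rho)\arctan w-\kappa\Psi(w)]=\pi\rho/2$. This is the first identity in (6), and the second follows from $2\kappa\alpha_\kappa=1-\rho$. Together they give $2\alpha_\kappa+\gamma(\alpha_\kappa)=1/\kappa$. The function $2\alpha+\gamma(\alpha)$ is strictly increasing, with values $8/3$ at $\alpha=4/3$ and $10$ at $\alpha=4$. This proves the last assertion. ∎

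For $0<u\le1$, let

$$b_u(z)=\frac{z-u}{z+u-zu}=\frac{1/u-1/z}{1/u+1/z-1}.$$

This is the Blaschke factor of $\mathbb D$ vanishing at $u$, so $-\log|b_u|$ is the Green function of the disc with pole $u$.

**Lemma 5.** *For $4/3<\alpha<4$ there is a positive nonatomic measure $\omega$ on $(0,1]$, finite away from $0$, whose Green potential $G=-\int\log|b_u|\,d\omega(u)$ is continuous on $(0,2]$ and satisfies*

$$u+G(u)=\alpha\quad(0<u\le1),\qquad\min_{1\le v\le2}\big(v+G(v)\big)=c(\alpha).$$

*The minimum is attained at neither endpoint.*

**Proof.** Put $\Phi(w)=\frac2\pi(\Psi(w)-2\alpha\arctan w)$. With $w=\sqrt{z-1}$ and $\operatorname{Re}w\ge0$, define

$$G(z)=\alpha-\operatorname{Re}z+\operatorname{Re}\Phi(w).$$

This function is continuous in the open disc and harmonic off the slit $(0,1]$. It is bounded, because $\operatorname{Re}\arctan w$ is bounded and $(w+1/w)^2$ vanishes at the logarithmic singularities $w=\pm i$.

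On $|w|=1$ with $\operatorname{Re}w>0$ we have $\operatorname{Re}\arctan w=\pi/4$, $\operatorname{Re}(w-1/w)=0$ and $(w+1/w)^2=2\operatorname{Re}z$. Hence $G=0$ on $\partial\mathbb D\setminus\{0\}$.

By (9), $\Phi(is)=-i\Theta(s)$ for $0\le s<1$, where

$$\Theta(s)=\frac2\pi\left[\Big(2\alpha-\frac83\Big)\operatorname{artanh}s+\int_0^1\frac{s^3(1+\frac23t^2+t^4)}{1-t^2s^2}\,dt\right]$$

is strictly increasing. Thus $G(u)=\alpha-u$ on the slit. By the Cauchy–Riemann equations, the normal derivative of $G$ on each side of the slit is $\frac{d}{du}\Theta(\sqrt{1-u})<0$. So $G$ is superharmonic, and $-\nabla^2G=2\pi\omega$ with

$$\omega([1-s^2,1])=\Theta(s)/\pi.$$

There is no atom at the tip, since $G$ is bounded.

By the Riesz decomposition theorem [19], a bounded superharmonic function on a disc is the Green potential of its Riesz measure plus a bounded harmonic function. Here the harmonic part has boundary value zero almost everywhere, so it vanishes. Finally, $v+G(v)=\alpha+\Phi(\sqrt{v-1})$ on $[1,2]$, and Lemma 2 gives the claims about the minimum. ∎

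**Proof of Lemma 3.** Write $c=c(\alpha)$ and $\gamma=\gamma(\alpha)$.

*Nodes.* Let $\delta_1\in(0,\delta/4)$ be small. Choose $\eta_1\in(0,\eta)$ so that the potential $G_1$ of $\omega|_{[\eta_1,1]}$ satisfies $G-\delta_1\le G_1\le G$ on $[\eta,2]$. This is possible by Dini's theorem. Define $u_j$ by $\omega([u_j,1])=j/\Lambda$ for $j=0,1,\dots$, and keep the $N=O(\Lambda)$ nodes with $u_j\ge\eta_1$. Put $B=\prod_jb_{u_j}$.

The measures $\Lambda^{-1}\sum_j\delta_{u_j}$ converge weakly to $\omega|_{[\eta_1,1]}$. Hence $-\Lambda^{-1}\log B\to G_1$ uniformly on compact subsets of $(1,2)$, with derivatives that stay bounded there. Truncating the Green function at a large height and applying Dini's theorem again gives

$$-\Lambda^{-1}\log|B(u)|\ge\alpha-u-2\delta_1\qquad(\eta\le u\le1)\tag{10}$$

for large $\Lambda$.

For fixed $j$, the function $u\mapsto-\log|b_u(u_j)|$ increases as $u$ approaches $u_j$ from either side. Compare its value at each other node with its average over the adjacent interval on the side of $u_j$. These intervals have disjoint interiors and $\omega$-mass $1/\Lambda$, so

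$$-\sum_{k\ne j}\log|b_{u_k}(u_j)|\le\Lambda G(u_j).$$

Since $b_u'(u)=1/(u(2-u))\ge1$, we obtain

$$e^{\Lambda u_j}/|B'(u_j)|\le e^{\alpha\Lambda}.\tag{11}$$

*Contours.* For $v\in(1,2)$, let $\Gamma_v$ be the circle with diameter $[0,v]$, parametrized by $z(t)=(1/v-it)^{-1}$. It encloses all the nodes. The second formula for $b_u$ shows that $|b_u(z(t))|\ge b_u(v)$. Also $\operatorname{Re}z(t)\le v-t^2/(1+t^2)$. Therefore

$$\left|\frac{e^{\Lambda z(t)}}{B(z(t))}\right|\le\frac{e^{\Lambda v}}{B(v)}\,e^{-\Lambda t^2/(1+t^2)}.\tag{$*$}$$

*Part 1.* Let $v_0\in(1,2)$ minimize $v+G(v)$, so that $c\ge v_0>1$. Replace the part of $\Gamma_{v_0}$ in a small disc $|z|<r_0$ by the arc of $|z|=r_0$ inside $\Gamma_{v_0}$. Since $|b_{u_j}(0)|=1$, $u_j\ge\eta_1$ and $N=O(\Lambda)$, a sufficiently small fixed $r_0<\eta_1$ gives $|e^{\Lambda z}/B|\le e^\Lambda$ on this arc.

The resulting contour $\Gamma$ encloses $[\eta_1,1]$ and lies at a fixed positive distance from it and from $\partial\mathbb D$. By $(*)$, we have $|e^{\Lambda z}/B|\le e^{(c+o(1))\Lambda}$ on $\Gamma$. Define

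$$A(z)=B(z)\sum_j\frac{e^{\Lambda u_j}}{B'(u_j)(z-u_j)}.$$

Its finite poles are among those of $B$, which lie outside $\mathbb D$. The residue theorem gives, for $z\in\mathbb D\setminus\Gamma$,

$$A(z)=e^{\Lambda z}\,\mathbf 1\{z\text{ inside }\Gamma\}-\frac{B(z)}{2\pi i}\oint_\Gamma\frac{e^{\Lambda z'}\,dz'}{B(z')(z'-z)}.$$

On $\partial\mathbb D$ we have $|B|=1$, so the first bound follows by the maximum principle. On $[\eta,1]$, the second bound follows from (10) and $\alpha-c=\gamma$.

*Part 2.* Define

$$\nu=\frac{e^{-\alpha\Lambda}}{N}\sum_j\frac{e^{\Lambda u_j}}{B'(u_j)}\,\delta_{u_j}.$$

By (11), $\|\nu\|\le1$. The residue theorem gives

$$\int e^{-\Lambda u}H\,d\nu=\frac{e^{-\alpha\Lambda}}{2\pi iN}\oint_{\partial\mathbb D}\frac HB\,dz,$$

which proves the bound involving $H$.

It remains to estimate $\int d\nu$. Put $\varphi(z)=z-\Lambda^{-1}\log B(z)$. By Lemma 5, there is a compact interval in $(1,2)$ containing $v_0$ at whose endpoints $v+G(v)>c$. If $\delta_1$ is small enough and $\Lambda$ is large, the minimum of $\varphi$ on this interval is attained at an interior point $v_*$. Thus $\varphi'(v_*)=0$ and $\varphi(v_*)\ge c-2\delta_1$.

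Along $\Gamma_{v_*}$ we have $\varphi(z(t))=\varphi(v_*)-qt^2+O(|t|^3)$, with a uniform remainder. The coefficient $q$ is real and bounded, and $q\ge1$ by $(*)$. The same inequality controls the integrand away from $t=0$. Laplace's method now gives

$$\frac1{2\pi i}\oint_{\Gamma_{v_*}}\frac{e^{\Lambda z}}{B(z)}\,dz=(1+o(1))\frac{v_*^2}{2\sqrt{\pi q\Lambda}}\,e^{\Lambda\varphi(v_*)}.$$

Multiplying by $e^{-\alpha\Lambda}/N$ yields $|\int d\nu|\ge e^{-(\gamma+\delta)\Lambda}$ for large $\Lambda$. ∎

The next lemma expands the exact density of a high frame.

**Lemma 6.** *Fix the constants of Lemma 4, with $\sigma$ as there. Let $\lambda\ge M^\eta$, $|x-\lambda|\le L\sqrt\lambda$, $g\in[1-\eta,1]$ and $v\in[\eta,1]$. Let $f(x;g,v)$ be the density of $K/g+\sigma\sqrt vZ$ with $K\sim\mathcal P(\lambda g)$, and put*

$$P(x,g)=g\,e^{-\lambda g}(\lambda g)^{gx}/\Gamma(gx+1).$$

*Then*

$$f(x;g,v)=P(x,g)\Big\{\sum_{a\in\mathbb Z,\,|a|\le L}e^{2\pi iagx-2\pi^2\sigma^2g^2a^2v}\,Q_a(x,g,v)+O(M^{-2})\Big\}.$$

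*Here $Q_a$ is a polynomial in $v$ of bounded degree. Its coefficients and their $g$-derivatives of any fixed order are $O(L^C)$. Moreover, for each fixed $j$ and large $M$,*

$$|\partial_g^jP|\le L^CP,\qquad P\le C\lambda^{-1/2}e^{-(x-\lambda)^2/(5\lambda)},\qquad f(x;g,1)\ge P/L .$$

**Proof.** For $g$ in a fixed complex neighborhood of $[1-\eta,1]$, Stirling's formula gives

$$P=(1+o(1))\sqrt{\frac g{2\pi x}}\,e^{-g\iota},\qquad\iota=x\log\frac x\lambda-x+\lambda=(1+o(1))\frac{(x-\lambda)^2}{2\lambda}\le L^2 .$$

This proves the upper bound on $P$. Cauchy's estimate on circles of radius $L^{-2}$ proves the derivative bound.

Let $p(z)=e^{-\lambda g}(\lambda g)^z/\Gamma(z+1)$, $R(u)=p(gx+u)/p(gx)$ and $s=g^2\sigma^2v$. Then

$$f=P\sum_{k\in\mathbb Z}R(k-gx)\,\phi_s(k-gx).$$

For complex $|u|\le\sqrt\lambda/L$ and $g$ in the same neighborhood,

$$(\log R)'(u)=\log(\lambda g)-(\Gamma'/\Gamma)(gx+u+1)=O(L/\sqrt\lambda).$$

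So $R$ is bounded there. Its $j$th Taylor coefficient is holomorphic in $g$ and is $O((L/\sqrt\lambda)^j)$. Keeping only the integer $k$ nearest to $gx$ proves $f(x;g,1)\ge P/L$.

A Taylor polynomial $\tilde R$ of sufficiently large fixed degree approximates $R$ within $O(M^{-3})$ on $|u|\le L^2$. For $|k-gx|>L^2$ we have $R(k-gx)\le Ce^{L^2}$, because every Poisson probability is at most $C\lambda^{-1/2}$. The Gaussian factors of these terms sum to $O(e^{-L^3/C})$, also when multiplied by $|\tilde R|$. We may therefore replace $R$ by $\tilde R$ throughout the sum, at a cost of $O(M^{-2})$.

Poisson summation turns the resulting sum into

$$\sum_{a\in\mathbb Z}e^{2\pi iagx-2\pi^2a^2s}\,\mathsf E\tilde R(\sqrt sZ+2\pi ias).$$

The expectation is a polynomial in $s$ and $a$, and we take it as $Q_a$. Since $s$ is bounded below, the terms with $|a|>L$ contribute $O(e^{-L^2/C})$. ∎

**Proof of Lemma 4.**

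*Priors.* Let $I=[1-\eta,1]$, with midpoint $g_c$. Fix a nonzero smooth function $0\le\psi\le1$, symmetric about $g_c$ and supported in the interior of $I$. Give each pixel $b=0$ and $r=g$. Under $\pi_0$, let $g$ be uniform on $I$, and let $v$ be independent of $g$ with law $\frac12(|\nu|+(2-\|\nu\|)\delta_1)$. Then

$$\pi_\pm=\pi_0\pm\frac{\vartheta}{2\eta}\,\psi(g)\sin(T(g-g_c))\,dg\,\nu(dv)$$

are probability measures. We draw the pixels independently from $\pi_+$ or from $\pi_-$.

Reveal the electron counts $k_j$ of the low frames, which can only help an estimator. Let $f_0$ and $f_0\pm f_1$ be the densities of one pixel's data under $\pi_0$ and $\pi_\pm$. Note that $|f_1|\le f_0$. We shall show that $\int f_1^2/f_0=o(1/M)$.

*Expansion.* Call the data *typical* if $|x_j-\lambda_j|\le L\sqrt{\lambda_j}$ in each high frame and $k_j\le T^{1/2}L^2$ in each low frame. By Chernoff bounds, atypical data contribute $O(e^{-L^2/C})$ to the integral, so we restrict to typical data.

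Let $P_j$ be the function of Lemma 6 for frame $j$. For low frames put $y_j=x_j-k_j/g$ and $\ell_j=e^{-\lambda_jg}(\lambda_jg)^{k_j}/k_j!$. Define

$$p_g=\prod_{\rm high}P_j(x_j,g)\prod_{\rm low}\ell_j\,\phi_{\sigma^2}(y_j).$$

The atom of $\pi_0$ at $v=1$ and Lemma 6 give $f_0\ge L^{-C}\int_Ip_g\,dg$. The same lemma shows that the density at fixed $(g,v)$ is

$$\sum_{\mathbf a}e^{2\pi ig\,\mathbf a\cdot\mathbf x}A_{\mathbf a}(g,v)+O(L^CM^{-2}p_g),$$

$$A_{\mathbf a}=e^{-2\pi^2\sigma^2g^2|\mathbf a|^2v}\prod_{\rm high}P_jQ_{a_j}\prod_{\rm low}\ell_j\,\phi_{\sigma^2v}(y_j).$$

Here $\mathbf x$ lists the high outputs, and $\mathbf a$ runs over integer vectors with all $|a_j|\le L$.

Call $\mathbf a$ *resonant* if $|2\pi\mathbf a\cdot\mathbf x\pm T|<T^{3/4}$ for one of the two signs. This condition does not involve $g$ or $v$.

*Nonresonant terms.* For fixed $J$ and $v\in[\eta,1]$, Lemma 6 and direct differentiation of the low factors give

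$$|\partial_g^J(\psi A_{\mathbf a})|\le L^CT^{J/2}\,p_g\prod_{\rm low}(1+|y_j|)^J .$$

Integrating by parts $J$ times in $g$ gains a factor $T^{-3J/4}$. If $J\ge8/\eta$, the nonresonant terms and the expansion error therefore contribute at most

$$L^CM^{-2}\int_Ip_g\prod_{\rm low}(1+|y_j|)^J\,dg$$

to $|f_1|$.

*Resonant terms.* The vector $\mathbf a=0$ is not resonant. Neither is a vector with $|\mathbf a|=1$, since $2\pi x_j\ge3T$ in a high frame. Thus every resonant vector has $|\mathbf a|^2\ge2$, and so

$$2\pi^2\sigma^2g^2|\mathbf a|^2\ge(1-\eta)^2\Lambda .$$

We may therefore apply (7) at each fixed $g$, with $H=\prod Q_{a_j}\prod\phi_{\sigma^2v}(y_j)$. On $|v-1|\le1-\eta$ we have $\operatorname{Re}(1/v)\ge1/(2-\eta)$, so

$$\frac{|\phi_{\sigma^2v}(y)|}{\phi_{\sigma^2}(y)}\le D(y):=\eta^{-1/2}\exp\Big(\frac{1-\eta}{2-\eta}\,\frac{y^2}{2\sigma^2}\Big).$$

Since $(1-\eta)/(2-\eta)<1/2$, we have $\int D^2\phi_{\sigma^2}\le C$. Let $\mathcal S$ be the set of typical $\mathbf x$ for which some vector is resonant. The resonant terms contribute at most

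$$L^C\vartheta\varepsilon\,\mathbf 1_{\mathcal S}\int_Ip_g\prod_{\rm low}D(y_j)\,dg$$

to $|f_1|$.

Apply the Cauchy–Schwarz inequality in $g$ with weight $p_g$, divide by $f_0$, and integrate over the data. This gives

$$\int\frac{f_1^2}{f_0}\le L^C\Big(M^{-2}+\vartheta^2\varepsilon^2\sup_{g\in I}\int_{\mathcal S}\prod_{\rm high}P_j\,d\mathbf x\Big).$$

*Size of $\mathcal S$.* We claim that the supremum is at most $L^C\Pi$. It is always bounded, by Lemma 6.

Suppose that all high exposures equal $\lambda$. Given the other coordinates, resonance of $\mathbf a$ confines a coordinate with $a_j\ne0$ to two intervals of length at most $T^{3/4}$. Since $P_j\le C\lambda^{-1/2}$ and there are at most $L^C$ vectors, the supremum is at most $L^CT^{3/4}\lambda^{-1/2}$.

If $\sum a_j\ne0$, then $|\mathbf a\cdot\mathbf x|\ge\lambda-nL^2\sqrt\lambda\ge T/2$, and $\mathbf a$ is not resonant. If $\sum a_j=0$, then $|\mathbf a\cdot\mathbf x|\le nL^2\sqrt\lambda$. This excludes resonance when $T\ge M^\eta\sqrt\lambda$. With at most one high frame, $\sum a_j=0$ forces $\mathbf a=0$. So $\mathcal S$ is empty in the cases with $\Pi=0$, and the claim is proved.

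*Testing.* We now have $\int f_1^2/f_0=o(1/M)$. Hence the laws of the whole array under $\pi_+$ and $\pi_-$ have total variation distance $o(1)$.

Let $q(g)=\sin(T(g-g_c))/T$. The average $M^{-1}\sum_iq(g_i)=q(1)-\int q'F$ is a 1-Lipschitz function of $F$ in our norm. Its means under the two priors differ by at least $\vartheta|\int d\nu|/(CT)$. Its standard deviation is at most $1/(T\sqrt M)$, which is of smaller order by assumption. An estimator whose expected error were a sufficiently small multiple of this difference would distinguish the priors with probability at least $3/4$. This is impossible for large $M$. ∎

**Proof of Theorem 2.** The stated properties of $\rho$ follow from Lemma 2, together with $\rho(0)=1/3$. Write $\rho=\rho(\kappa)$.

*Upper bound.* There is nothing to prove if $\kappa\ge3/8$. Otherwise take $\lambda=M^{2\rho}$. For $\kappa\le1/10$, Theorem 1 and $3\rho+4\kappa=1$ give the result.

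Let $1/10<\kappa<3/8$, put $\alpha=\alpha_\kappa$, and take $\eta>0$ small. Apply Lemma 3(1) with $\Lambda_1=(1+\eta)\Lambda$, with $\delta=\eta$, and on the interval $[\eta/(1+\eta),1]$. With $u=(v+\eta)/(1+\eta)$, put $h(v)=A(u)e^{-\Lambda_1u}$. Then

$$h(v)e^{\Lambda\xi^2v}=A(u)\,e^{-\eta\Lambda-\Lambda(1-\xi^2)v}=\sum_{k\ge0}d_k(\xi)(v-1)^k .$$

On $|v-1|\le1+\eta$ this function is bounded by $\max_{\mathbb D}|A|$. Cauchy's estimate gives

$$|d_k|+|d_k'|\le C\Lambda(1+\eta)^{-k}\max_{\mathbb D}|A|.$$

Using the probabilists' Hermite polynomials, define

$$W(\xi,y)=\sum_{k\ge0}\frac{d_k(\xi)}{(2k-1)!!}\,\mathrm{He}_{2k}\Big(\frac y{\sqrt2\,\sigma}\Big).\tag{12}$$

Their generating function gives $\mathsf E\,\mathrm{He}_{2k}(\sqrt vZ)=(2k-1)!!\,(v-1)^k$. We also have

$$\mathsf E\,\mathrm{He}_{2k}(\sqrt vZ)^2\le\sqrt2\,(2k)!\qquad(0\le v\le1).$$

For $v\ge1/2$ this follows from $\phi_v\le\sqrt2\phi_1$. For $v\le1/2$ it follows from the inequality $|\mathrm{He}_n(x)|\le\sqrt{n!}\,e^{x^2/4}$ of [20].

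Since $\sqrt{(2k)!}/(2k-1)!!\le\sqrt{2k+1}$, the series (12) and its $\xi$-derivative converge locally uniformly and in mean square. Lemma 1 therefore applies with

$$\beta\le M^{-\kappa\gamma(\alpha)+O(\eta)},\qquad\mathcal V\le M^{\kappa c(\alpha)+O(\eta)}.$$

By (6), each of its three terms is at most $M^{-\rho+O(\eta)}$. Letting $\eta$ decrease slowly with $M$ proves the upper bound.

*Lower bound.* Fix $s\in(0,1/10)$, and then $\eta>0$ small compared with $s$. We apply Lemma 4 in three cases, which cover every $\lambda$. Dark frames are always low.

(a) If $\lambda\le M^{2\eta}$, take $T=M^{4\eta}$, $\nu=\delta_1$ and $\varepsilon=\vartheta=1$. No frame is high, so $\Pi=0$ and $\mathcal R\ge c_0M^{-4\eta}$.

(b) If $M^{2\eta}<\lambda\le M^{2\rho}$, take $T=M^\eta\sqrt\lambda\le\lambda$, with the same $\nu$, $\varepsilon$ and $\vartheta$. Again $\Pi=0$, and $\mathcal R\ge c_0M^{-\rho-\eta}$.

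(c) If $\lambda>\max(M^{2\eta},M^{2\rho})$, take $T=M^\eta$, so that $\Pi\le M^{\eta-\rho}$. When $\kappa=0$, use $\nu=\delta_1$, $\varepsilon=1$ and $\vartheta=M^{-1/3-s}$. The hypotheses hold, and $\mathcal R\ge c_0M^{-1/3-s-\eta}$.

Now let $\kappa>0$. By Lemma 2, the point $\alpha$ of $[4/3,4]$ nearest to $\alpha_\kappa$ satisfies $\kappa\gamma(\alpha)\le\rho$ and $2\kappa c(\alpha)+3\rho\ge1$. By continuity there is an $\alpha\in(4/3,4)$ with

$$\kappa\gamma(\alpha)\le\rho+s,\qquad2\kappa c(\alpha)+3\rho\ge1-s .$$

Apply Lemma 3(2) with $\Lambda_1=(1-\eta)^3\Lambda$ and $\delta=\eta$. Transport the resulting measure by $v=\eta+(1-\eta)u$, which maps $\mathbb D$ onto $|v-1|\le1-\eta$. For $y\ge(1-\eta)^2\Lambda$, the function $e^{-yv+\Lambda_1u}$ has modulus at most one on $\mathbb D$. Hence (7) holds with $\varepsilon=e^{-\alpha\Lambda_1}$.

Take $\vartheta=M^{-\rho+\kappa\gamma(\alpha)-s}\le1$. Then

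$$\vartheta^2\varepsilon^2\Pi\le M^{-3\rho-2\kappa c(\alpha)-2s+O(\eta)}\le M^{-1-s+O(\eta)},$$

$$\vartheta\Big|\int d\nu\Big|\ge M^{-\rho-s-O(\eta)} .$$

Since $\rho\le1/3$, both hypotheses of Lemma 4 hold for small $\eta$. Thus $\mathcal R\ge M^{-\rho-s-O(\eta)}$.

These bounds are uniform in $\lambda$. Letting $\eta\to0$ and then $s\to0$ completes the proof. ∎

**Proof of Theorem 3.** Reducing $\sigma$ shrinks the set of admissible sensors, so we may assume that $\kappa=3/8$. Consider $T=M^{2^k\eta}$ for $k=0,\dots,n$. The $n+1$ intervals $(T^{1/2},T)$ are disjoint, so one of them contains no exposure. For that $T$, every frame is low or high.

Use the measure and amplitude of case (c), with $\rho=0$ and $\Pi=1$. Lemma 4 gives $\mathcal R\ge M^{-s-O(\eta)}$, uniformly in the exposures, with the implied constant depending on $n$. Let $\eta\to0$ and then $s\to0$. ∎

**Proof of Proposition 1.**

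1. Put $\rho'=\max\{0,(1-2\kappa)/3\}$. The proof of Lemma 1 treats each pixel separately, so we may use the known weight $e^{\Lambda\xi^2v_i}$. It has $\beta=0$ and $\mathcal V\le2e^\Lambda$. When $\rho'>0$, the exposure $\lambda=M^{2\rho'}$ gives the upper bound. For the lower bound, repeat cases (a)–(c) with $\rho'$ in place of $\rho$ and with $\nu=\delta_1$. In case (c), take $\varepsilon=e^{-(1-\eta)^2\Lambda}$ and $\vartheta=M^{-\rho'-s}$, and use $3\rho'+2\kappa\ge1$. Both priors have $v=1$, so knowing $v$ gives no information.

2. Use case (a) if $\lambda\le M^{2\eta}$. Otherwise take $T=M^\eta$, $\nu=\delta_1$ and $\varepsilon=\vartheta=1$. Only one frame is high, so $\Pi=0$.

3. Use the priors from the proof of Lemma 4 with $\nu=\delta_1$, $\vartheta=1$ and $T=M^\eta$, and reveal no counts. Frame $j$ now has law $\mathcal N(\lambda_j,\lambda_j/g+\sigma^2)$. The $J$th $g$-derivative of the joint density is bounded by that density times a fixed polynomial in the standardized residuals, uniformly in the exposures. Integration by parts and the Cauchy–Schwarz inequality give $\int f_1^2/f_0\le C_JT^{-2J}$. For $J\ge1/\eta$, the testing step yields $\mathcal R\ge c_0M^{-\eta}$. Since $\eta$ is arbitrary, the claim follows. ∎
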